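# On the Optimal Straggler Tolerance of Deep Learning Model Parallelism with Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline that trains a network on $K$ workers loses time when some of them run slowly. Longer queues hide these stragglers, but they make the gradients staler. We determine the best possible trade-off for independent random task times. Suppose that each worker computes its error gradient and its parameter gradient together, as in Diversely Stale Parameters (DSP). Then the smallest idle fraction at layer-wise staleness $\Delta t$ is $\Theta(K/\Delta t)$, and DSP attains this order. If parameter gradients may wait, the smallest idle fraction falls to $\Theta(\ln K/\Delta t)$. A simple local rule attains it, and is asymptotically optimal among all online schedules, including the leading constant. With staleness $O(K)$ this rule has speedup $K-O(\ln K)$, whereas DSP loses a constant fraction of its workers.

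## 1. Introduction

Model parallelism places consecutive blocks of a network on different workers and streams batches through them [2, 3]. Xu, Huo and Huang [1] proposed DSP, which unlocks backpropagation by giving each block its own staleness. They also raised the straggler problem, and observed experimentally that longer queues make DSP more tolerant of random slowdowns. Stragglers remain a substantial cost in large training jobs [6]. Longer queues have a price, however: lengthening every queue by one adds about $K$ to the staleness of the first block. How much staleness does it take to keep a randomly slowed pipeline busy, and which schedule makes the best use of it?

Three lines of work bear on this question. Convergence analyses [1, 4, 5] measure the effect of a given staleness on optimization. Scheduling work separates the two halves of the backward pass: Oh et al. [7] and Qi et al. [8] postpone parameter gradients to fill gaps in a planned schedule. Liu et al. [9] dispatch pipeline tasks by readiness to cope with variable running times. The rule that we analyze combines these two ideas, and we claim neither as new.

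In queueing theory, Martin [10] studied long lines with finite buffers through maximum-weight paths. Zeng, Tan and Xia [11] gave conditions under which the throughput of growing fork-join networks stays positive. Baslingker, Spivak and Virág [12, 13] recently determined the order of last-passage times and greedy lattice animals for general weights. These results concern a fixed order of service. To our knowledge, the best throughput of an adaptive training pipeline at a given staleness was not known, even up to constants.

Our contributions are as follows.

- We bound the idle fraction of *Deferred DSP* (§3) for every pipeline length, every queue length above a constant, and every limit on postponed work (Theorem 1).
- We prove a matching lower bound for all online schedules. The leading constants agree for long pipelines with deep deferral (Theorem 2).
- We deduce that DSP is optimal up to constants among schedules without deferral, and that deferral improves on all of them by a factor of order $K/\ln K$ (Corollary 2).

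## 2. Background

Worker $k\in\{0,\dots,K-1\}$ holds block $k$, with parameters $x_k$, and $K\ge2$. Each batch requires three tasks from each worker:

- $F$ computes the activation.
- $B$ computes the error gradient for the block below, including any recomputation.
- $W$ computes the parameter gradient and updates $x_k$.

The $F$ tasks of a batch run in the order $0,\dots,K-1$, and its $B$ tasks then run in the order $K-1,\dots,0$. Each $W$ task follows the $B$ task of the same batch and worker. A worker runs one task at a time, without interruption. Communication is instantaneous.

**Assumption 1 (Random stragglers).** Task durations are positive and independent. A task of type $a\in\{F,B,W\}$ has the law of $X^a$, and $\mathbb E(X^a)^\beta<\infty$ for some $\beta>4$. We write
$$\mu=\sum_a\mathbb EX^a,\qquad \nu=\mathbb EX^W,\qquad \sigma^2=\sum_a\operatorname{Var}X^a,$$
and assume $\sigma>0$.

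Throughout, $c,C,b_0$ and the constants in $\Theta(\cdot)$ depend only on these three laws.

A schedule is **online** if the start time, worker and type of the next task are determined by independent randomness and by the durations of tasks already started. It may be centralized, know the laws, and reorder batches.

Let $n_k^a(t)$ count the tasks of type $a$ that worker $k$ has started by time $t$. Every schedule satisfies
$$n_0^F\ge\dots\ge n_{K-1}^F\ge n_{K-1}^B\ge\dots\ge n_0^B,\qquad n_k^B\ge n_k^W. \tag{1}$$
With $N(t)=n_0^B(t)$, its **idle fraction** is
$$\delta=1-\mu\limsup_{t\to\infty}\frac{\mathbb EN(t)}{t}.$$
A single worker needs mean time $K\mu$ per batch, so the speedup is $K(1-\delta)$.

## 3. Deferred DSP

We first define the resources that a schedule uses, and then give the schedule.

### 3.1 Queues, Deferral and Staleness

For integers $b,s\ge1$, let $\Pi(K,b,s)$ be the class of online schedules that always satisfy
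$$n_0^F-n_0^B\le bK,\qquad n_k^B-n_k^W\le s\quad\text{for all }k. \tag{2}$$
Thus $b$ limits the average queue length per worker, and this allowance may be moved freely between workers over time. The number $s$ limits the pending parameter gradients on each worker. Let $\delta^*(K,b,s)$ be the infimum of $\delta$ over this class.

We call a schedule **fused** if $n_k^B-n_k^W\le1$ always holds. This includes every schedule that treats the backward pass of a block as one operation.

A schedule has **layer-wise staleness at most $\Delta t$** if, on every worker, at most $\Delta t+1$ batches have started $F$ without finishing $W$. When batches are processed in order, at most $\Delta t$ updates of $x_k$ then separate the forward pass of a batch from its own update, as in [1].

### 3.2 The Schedule

Put $m_k=b(K-1-k)$. **Step $n$** of worker $k$ consists of $F$ for batch $n$, followed by $B$ for batch $n-m_k$. It releases the corresponding $W$ task. The finitely many tasks with a nonpositive batch index are dummies, which have the usual durations but are not counted.

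Step $n$ of worker $k$ is **ready** once the following have finished, whenever they exist:

- step $n-1$ of worker $k$;
- step $n$ of worker $k-1$;
- step $n-b$ of worker $k+1$;
- the $W$ task released by step $n-s$ of worker $k$.

> **Deferred DSP, or DDSP$(b,s)$.** A free worker starts its next step if that step is ready. Otherwise it runs its oldest pending $W$ task. If there is none, it waits.

This schedule belongs to $\Pi(K,b,s)$ and has layer-wise staleness at most
$$b(K-1)+s-1. \tag{3}$$
For $s=1$, each worker follows the task order of DSP with staleness profile $(m_k)$.

Equation (3) shows why deferral helps. A fast worker stays busy only if its lead can be stored somewhere. Leads stored in queues add up along the pipeline. Leads stored as differences in pending $W$ tasks do not.

## 4. Throughput Analysis

Assumption 1 holds throughout. Define
$$g=\min\{K,\ s/b\}.$$

### 4.1 Deferred DSP

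**Theorem 1.** There are $b_0$ and $C$ such that, for all $K\ge2$, $b\ge b_0$ and $s\ge1$, the idle fraction of DDSP$(b,s)$ satisfies
$$\delta\le C\,\frac{\ln(2+g)}{b+s}.$$
Moreover, uniformly over these parameters as $g\to\infty$,
$$\delta\le(1+o(1))\,\frac{\sigma^2\ln g}{2\mu\nu s}.$$

### 4.2 Arbitrary Schedules

**Theorem 2.** There is $c>0$ such that, for all $K\ge2$ and $b,s\ge1$,
$$\delta^*(K,b,s)\ge c\,\frac{\ln(2+g)}{b+s}.$$
Moreover, uniformly as $g\to\infty$,
$$\delta^*(K,b,s)\ge(1-o(1))\,\frac{\sigma^2\ln g}{2\mu\nu s}.$$

**Corollary 1 (Optimality).** For $b\ge b_0$, the idle fraction of DDSP$(b,s)$ is within a constant factor of $\delta^*(K,b,s)$. The ratio tends to $1$ as $g\to\infty$.

**Corollary 2 (Staleness against throughput).** Let $\delta_{\rm fused}$ and $\delta_{\rm all}$ be the infimum of $\delta$ over fused online schedules and over all online schedules, respectively, with layer-wise staleness at most $\Delta t$. If $\Delta t\ge2b_0K$, then
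$$\delta_{\rm fused}=\Theta\Big(\frac K{\Delta t}\Big),\qquad \delta_{\rm all}=\Theta\Big(\frac{\ln K}{\Delta t}\Big).$$
If $K\to\infty$ and $\Delta t/K\to\infty$, then
$$\delta_{\rm all}=(1+o(1))\,\frac{\sigma^2\ln K}{2\mu\nu\,\Delta t}.$$

*Proof.* For the lower bounds, use Theorem 2 with $b=\lceil(\Delta t+1)/K\rceil$ and with $s=1$ or $s=\Delta t+1$. In the second case $g\ge K/2$. For the upper bounds, use (3) and Theorem 1 with $(b,s)=(\lfloor\Delta t/K\rfloor,1)$ or $(b_0,\Delta t-b_0K)$. In the second case $g=K$. ∎

**Remark 1.** Staleness of order $K$ is needed to fill the pipeline even without stragglers. At $\Delta t=2b_0K$, Deferred DSP has speedup $K-O(\ln K)$. Every fused schedule with that staleness has speedup at most $(1-c)K$.

**Remark 2.** A pending $W$ task occupies memory for the internal activations and error signals of its block. The theorems give the return on this memory. For fixed $b\ge b_0$ and $2\le s\le K$, the optimal idle fraction is $\Theta(\ln s/s)$, however long the pipeline is.

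**Remark 3.** Intuitively, a delay that fills one worker's deferral space reaches about $g$ workers before the queues absorb it. The factor $\sigma^2\ln g/2$ then has the same origin as the longest queue in a large fork-join system [15].

### 4.3 Deferred DSP with SGD

Deferral preserves the $O(N^{-1/2})$ rate stated in [1]. The argument is the standard one for delayed SGD [16].

Let $x^i$ collect each block's parameters after its first $i$ updates. Then $x^{i+1}=x^i-\alpha\mathcal G(u^i,v^i;\xi_i)$, where $\mathcal G$ is the DSP gradient, $u^i$ and $v^i$ are the parameters used by $F$ and $B$, and $\xi_i$ is the batch.

**Proposition 1.** Suppose that the batches are i.i.d. and independent of the durations, that $f\ge f^*$ is $L$-smooth, that $\mathcal G$ has variance at most $\varsigma^2$, and that for all $u,v,x$,
$$\|\mathbb E_\xi\mathcal G(u,v;\xi)-\nabla f(x)\|^2\le L^2(\|u-x\|^2+\|v-x\|^2).$$
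If $\Delta t$ is given by (3) and $\alpha\le1/(4L(\Delta t+1))$, then
$$\frac1N\sum_{i<N}\mathbb E\|\nabla f(x^i)\|^2\le\frac{2(f(x^0)-f^*)}{\alpha N}+2L\alpha\varsigma^2 .$$

## 5. Conclusion

We have determined how much throughput a given layer-wise staleness can buy under random stragglers. Queues alone leave an idle fraction of order $K/\Delta t$, however they are managed. Deferring parameter gradients reduces this to order $\ln K/\Delta t$, and a local rule achieves the optimal leading constant. Our model has one block per worker and independent task times. Persistent slowdowns, replicated blocks and the smallest admissible $b_0$ are not treated here.

## Appendix A. Basic Lemmas

Consider DDSP$(b,s)$, and call $(k,n)$ a *site*. Let $U_{k,n}$ be the duration of step $n$ on worker $k$, and $V_{k,n}$ the duration of the $W$ task that it releases. These variables are independent, with $\mathbb EU=\mu-\nu$, $\mathbb EV=\nu$ and $\operatorname{Var}U+\operatorname{Var}V=\sigma^2$.

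Let $T(k,n)$ be the finishing time of the step, with $T=0$ for nonexistent steps. Its inputs arrive at
$$A(k,n)=\max\{T(k-1,n),\,T(k+1,n-b)\}.$$
Suppose that worker $k$ starts a $W$ task in $[T(k,n-1),A(k,n))$ that is still running at time $A(k,n)$. Then let $O(k,n)$ be its remaining time. Otherwise put $O(k,n)=0$.

A *path to $(0,N)$* is a sequence of segments $\{k_r\}\times[j_r,n_r]$, $r=1,\dots,J$, with $(k_1,j_1)=(0,1)$, $(k_J,n_J)=(0,N)$ and
$$(k_{r+1},j_{r+1})\in\{(k_r+1,\,n_r),\ (k_r-1,\,n_r+b)\}.$$
The segments are disjoint, since $(n,k)$ increases lexicographically along the path. A segment has length $\ell_r=n_r-j_r+1$. It is *short* if $\ell_r\le s$, and *long* otherwise.

**Lemma 1 (Critical path).** For some path to $(0,N)$,
$$T(0,N)=\sum_{r\text{ short}}\Big(O(k_r,j_r)+\sum_{i=j_r}^{n_r}U_{k_r,i}\Big)+\sum_{r\text{ long}}\Big(\sum_{i=j_r}^{n_r}U_{k_r,i}+\sum_{i=j_r}^{n_r-s}V_{k_r,i}\Big).$$

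*Proof.* Fix $(k,n)$, and write $W_i$ for the task released by step $i$ of worker $k$. Let $j$ be the smallest index such that steps $j,\dots,n$ run with no waiting and no $W$ task between them. Since $W_j$ has not run when step $n$ starts, $n-j+1\le s$.

If step $j$ starts at time zero or after a wait, it starts at $A(k,j)$, and $O(k,j)=0$. If it directly follows a $W$ task that began before $A(k,j)$, it starts at $A(k,j)+O(k,j)$. In both cases $T(k,n)$ equals $A(k,j)$ plus the weight of a short segment.

In the remaining case, step $j$ directly follows a $W$ task that began when the inputs were already present. That task must be $W_{j-s}$. Then $W_{j-s+1}$ has not run, so step $j+1$ cannot follow directly, and $n=j$.

Go back to the beginning of the worker's current busy period. It begins with a step $j'$ at time $A(k,j')$, with nothing pending. From then until $T(k,n)$, the worker runs exactly steps $j',\dots,n$ and tasks $W_{j'},\dots,W_{n-s}$, where $j'\le n-s$. So $T(k,n)$ equals $A(k,j')$ plus the weight of a long segment.

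Start at $(0,N)$ and repeat with the step that attains the maximum in $A$. The procedure ends at $(0,1)$. ∎

**Lemma 2 (Overshoots).** For $t\ge1$ and any $i$ distinct sites, the probability that $O>t$ at all of them is at most $(Ct^{1-\beta})^i$.

*Proof.* Treat the sites in lexicographic order of $(n,k)$. At $(k,n)$, reveal $U_{k,n}$ and the durations of the $W$ tasks that worker $k$ runs between steps $n-1$ and $n$.

Just before this, $z=A(k,n)-T(k,n-1)$ is known, and the unrevealed $W$ durations are i.i.d. If $z\le0$, then $O(k,n)=0$. Otherwise $O(k,n)$ is at most the overshoot of their partial sums over $z$. Their renewal measure $R$ gives bounded mass to unit intervals. Hence the conditional probability of $O(k,n)>t$ is at most
$$\int_{[0,z)}\mathbb P(V>t+z-u)\,R(du)\le C\sum_{j\ge0}\mathbb P(V>t+j)\le Ct^{1-\beta}.$$
Multiply these conditional bounds. ∎

From now on, $o(N)$ denotes a random variable that does not depend on the path and whose absolute mean is $o(N)$ for fixed $K,b,s$. The next lemma is a metric-space version of Martin's bound [14].

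**Lemma 3 (Sparse weights).** Give $\{0,\dots,K-1\}\times\{1,\dots,N\}$ a metric $\rho$ whose balls of radius $r\ge1$ contain at most $\Gamma r^d$ sites, where $d\in\{2,3\}$. Let $q$ be nonincreasing and integrable, with $\Gamma q(0)\le1/12$. Let $Z\ge0$ be a random field such that, for all $t\ge0$ and any $i$ distinct sites, $Z>t$ at all of them with probability at most $q(t)^i$.

Then every sequence of distinct sites, whose total $\rho$-length starting from $(0,1)$ is $D$, satisfies
$$\sum Z\le10D\int_0^\infty(\Gamma q(t))^{1/d}\,dt+o(N).$$

*Proof.* Fix $t$ with $q=q(t)>0$. Mark the sites where $Z>t$, and put $a=10(\Gamma q)^{1/d}$. For every site $x$,
$$q\sum_ye^{-a\rho(x,y)}\le q\Gamma(1+6a^{-d})\le\frac1{12}+\frac6{100}<\frac1{2e}.$$
Sum $\exp(i-a\cdot\text{length})$ over all sequences of $i\ge1$ distinct marked sites. This sum has mean at most $\sum_{i\ge1}2^{-i}=1$.

Let $\zeta_t$ be the positive part of the largest exponent. Then $\mathbb E\zeta_t\le\min\{1,KNq(t)\}$. By the triangle inequality, every sequence of length $D$ contains at most $aD+\zeta_t$ marked sites. Integrate over $t$. Dominated convergence gives $\int\mathbb E\zeta_t\,dt=o(N)$. ∎

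## Appendix B. Deferred DSP: Proof of Theorem 1

Set
$$H=b+s,\qquad \Lambda=\ln(2+g),\qquad \kappa=\frac1{4\sqrt\Lambda},\qquad S=\kappa H,\qquad M=\sqrt H,$$
$$P=(1-\kappa)\nu s+\frac{\mu b}{16},\qquad \theta=\frac{\Lambda+\ln\Lambda+20}{P},\qquad h=\Big\lfloor\frac1{60\sigma^2\theta^2}\Big\rfloor .$$
We have $\kappa<1/3$, $cH\le P\le\mu H$ and $\Lambda\le\ln(2+H)$. For sufficiently large $b_0\ge16$, it follows that
$$S\ge1,\qquad M\ge\mu,\qquad \theta M\le\kappa,\qquad h\ge s.$$

Take the path from Lemma 1. Let $J'$ be its number of long segments, and $\ell_{\rm sh}$ the total length of its short segments. The path moves up and down equally often, so
$$\sum_r\ell_r=N-(b/2-1)(J-1)\le N-\tfrac b4(J-1).$$
Let $\Sigma_{\rm sh}$ and $\Sigma_{\rm lo}$ be the two sums in Lemma 1, with each $U$ and $V$ centered at its mean. Then
$$T(0,N)-\mu N\le\Sigma_{\rm sh}+\Sigma_{\rm lo}-\nu\ell_{\rm sh}-\nu sJ'-\frac{\mu b}4(J-1). \tag{4}$$
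We bound both sums simultaneously for all paths.

### B.1 Short Segments

Let $M_0$ and $\ell_0$ be large constants. Cut each worker's steps into consecutive groups of $\ell_0$, and define three fields. The first two are
$$Z^1=(O-M_0)_+,\qquad Z^2=(U-M_0)_+.$$
The third vanishes except at the first site of each group, where
$$Z^3=\Big(\sum_{\text{group}}(U\wedge M_0-\mathbb EU)-\frac{\nu\ell_0}2\Big)_+ .$$
At most $2\ell_0$ sites of a segment lie outside its complete groups. So a short segment contributes at most $M_0(1+2\ell_0)+\nu\ell_r/2$, plus the sum of the three fields over its sites.

Use the metric
$$\rho_1\big((k,n),(k',n')\big)=|k-k'|+\min\{|n-n'|,S\}+|n-n'|/S.$$
A ball of radius $r\ge1$ has at most $9r^2$ sites if $r<S$, and at most $9Sr^2\le9r^3$ sites otherwise. Thus we may take $\Gamma=9$ and $d=3$.

Visit the sites of the short segments in order, passing over the long segments. This sequence has length at most
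$$D=2\ell_{\rm sh}+3bJ+SJ'+N/S.$$

By Lemma 2 and Assumption 1, the fields $Z^1$ and $Z^2$ admit $q(t)=C(M_0+t)^{1-\beta}$. Since $\beta>4$, we have $\int q^{1/3}\to0$ as $M_0\to\infty$. The values of $Z^3$ are independent and at most $\ell_0M_0$. By Hoeffding's inequality, each is nonzero with probability at most $\exp(-\nu^2\ell_0/(2M_0^2))$.

Choose $M_0$, and then $\ell_0$, so that Lemma 3 bounds the total of the three fields by $\varepsilon D+o(N)$, where $\varepsilon=\min\{\nu/4,\mu/128\}$. Take $b_0$ large enough that $M_0(1+2\ell_0)\le\mu b/32$. Since $SJ'\le\kappa sJ'+bJ$, we obtain
$$\Sigma_{\rm sh}\le\nu\ell_{\rm sh}+\kappa\nu sJ'+\frac{\mu b}{16}J+\frac{CN}S+o(N). \tag{5}$$

### B.2 Large Durations in Long Segments

The field $(U-M)_++(V-M)_+$ admits $q(t)=C(M+t)^{-\beta}$. Use the metric $\rho_2=|k-k'|+|n-n'|/S$, for which $\Gamma=9S$ and $d=2$. The whole path has length at most $J+N/S$. Moreover,
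$$\Gamma q(0)\le CH^{1-\beta/2},\qquad \int_0^\infty(\Gamma q)^{1/2}\le CH^{1-\beta/4}.$$
Both bounds tend to zero as $H\to\infty$. For large $b_0$, Lemma 3 therefore shows that this field contributes at most
$$\frac{\mu b}{16}J+\frac{CN}S+o(N). \tag{6}$$

### B.3 Truncated Durations in Long Segments

It remains to bound $\hat\Sigma$, the long-segment sum formed from
$$\hat U=U\wedge M-\mathbb EU,\qquad \hat V=V\wedge M-\mathbb EV.$$
These variables have nonpositive means and absolute values at most $M$, and $\mathbb E\hat U^2+\mathbb E\hat V^2\le\sigma^2$. Since $\theta M\le\kappa$,
$$\ln\mathbb Ee^{\theta(\hat U+\hat V)}\le(\tfrac12+\kappa)\sigma^2\theta^2. \tag{7}$$

**Cells.** Cut each worker's steps into *cells* of $h$ consecutive steps, numbered from zero. For a cell and either of the two fields, define
$$Y=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\text{sum of the field over }I-\frac1\theta\Big).$$
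Here $\mathcal I$ ranges over families of disjoint subintervals of the cell, including the empty family. We claim that
$$\mathbb Ee^{\theta Y}\le2. \tag{8}$$

Scan the cell from left to right. Raise an alarm as soon as an interval that begins after the previous alarm has sum above $1/\theta$. Each term is at most $1/\theta$, so an interval containing $i$ alarms has sum at most $(2i+1)/\theta$. Hence $\theta Y$ is at most twice the number of alarms.

By Kolmogorov's maximal inequality, each further alarm has conditional probability at most $4\theta^2h\sigma^2\le1/15$. Thus $\mathbb Ee^{\theta Y}\le\sum_{i\ge0}(e^2/15)^i\le2$, which proves (8).

**Skeletons.** Renumber the long segments $1,\dots,J'$. The *skeleton* of the path is the list $(k_r,u_r,v_r)_{r\le J'}$, where $u_r$ and $v_r$ are the cells containing the two ends of long segment $r$.

Call the cells $u$ with $u_r<u<v_r-1$ on worker $k_r$ *interior*. Since $h\ge s$, they lie inside both summation ranges of that segment. The segment meets at most three other cells, which we call *boundary* cells.

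Let $\Xi$ be the sum of $\hat U+\hat V$ over all interior cells, plus both variables $Y$ of each distinct boundary cell. The cells used by $\Xi$ are determined by the skeleton. Each long segment uses at most six intervals in boundary cells, so
$$\hat\Sigma\le\Xi+6J'/\theta .$$
Segments are disjoint, so interior cells are distinct from one another and from all boundary cells. They contain at most $N$ sites. For a fixed skeleton, independence, (7) and (8) give
$$\mathbb Ee^{\theta\Xi}\le2^{6J'}\exp\big((\tfrac12+\kappa)\sigma^2\theta^2N\big).$$

**Counting.** The sequence $u_1,v_1,\dots,u_{J'},v_{J'}$ is nondecreasing in $[0,N/h]$. Weighting each increment $i$ by $e^{-\kappa i}$ shows that the number of such sequences is at most
$$e^{\kappa N/h}(1-e^{-\kappa})^{-2J'}\le e^{\kappa N/h}(64\Lambda)^{J'}.$$
With $k_0=0$, we have $\sum_r|k_r-k_{r-1}|\le J$. Since $\theta\ge1/(\mu H)$, every $k'$ satisfies
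$$\sum_ke^{-\theta\mu b|k-k'|/16}\le\min\Big\{K,\ 1+\frac{32}{\theta\mu b}\Big\}\le32(2+g).$$
The choice of $\theta$ gives
$$2^6e^6\cdot64\Lambda\cdot32(2+g)\,e^{-\theta P}=2^{17}e^{-14}\le\tfrac12.$$
Summing over all skeletons, including all values of $J'$, we get
$$\mathbb E\sum\exp\Big(\theta\Xi+6J'-\theta PJ'-\frac{\theta\mu b}{16}\sum_r|k_r-k_{r-1}|\Big)\le2\exp\Big((\tfrac12+\kappa)\sigma^2\theta^2N+\frac{\kappa N}h\Big).$$
Since $x_+\le e^x$, the positive part of the difference between the largest exponent on the left and the exponent on the right has mean at most $2$. Using $1/h\le C\theta^2$, we conclude that
$$\hat\Sigma\le(1-\kappa)\nu sJ'+\frac{\mu b}8J+\Big(\frac{\sigma^2}2+C\kappa\Big)\theta N+o(N). \tag{9}$$

### B.4 Completing the Proof

Insert (5), (6) and (9) into (4). All terms in $\ell_{\rm sh}$, $J'$ and $J$ cancel. Also $1/S=16\kappa\Lambda/H\le C\kappa\theta$. Therefore
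$$T(0,N)\le\lambda N+o(N),\qquad \lambda=\mu+\Big(\frac{\sigma^2}2+C\kappa\Big)\theta .$$
If $T(0,N)\le t$, then $N(t)\ge N-m_0$. By Markov's inequality, $\liminf_t\mathbb EN(t)/t\ge1/\lambda$, and so
$$\delta\le\Big(\frac{\sigma^2}2+C\kappa\Big)\frac\theta\mu .$$
The bound $\theta\le C\Lambda/H$ gives the first assertion. As $g\to\infty$, we have $\kappa\to0$ and $b/s\to0$, so $\theta=(1+o(1))\ln g/(\nu s)$. This gives the second. ∎

## Appendix C. Arbitrary Schedules: Proof of Theorem 2

Fix a schedule in $\Pi(K,b,s)$ and a sufficiently small $\theta>0$. In this appendix, put $M=\theta^{-1/2}$ and
$$\mu_a=\theta^{-1}\ln\mathbb Ee^{\theta(X^a\wedge M)},\qquad \tilde\mu=\sum_a\mu_a .$$
Taylor expansion and the finite fourth moments give
$$\mu_a=\mathbb EX^a+\tfrac\theta2\operatorname{Var}X^a+O(\theta^{3/2}),\qquad \tilde\mu=\mu+\tfrac12\sigma^2\theta+O(\theta^{3/2}). \tag{10}$$
The variable $\chi_a=e^{\theta(X^a\wedge M-\mu_a)}-1$ satisfies
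$$\mathbb E\chi_a=0,\qquad|\chi_a|\le C\sqrt\theta,\qquad\mathbb E\chi_a^2\le\theta^2(\operatorname{Var}X^a+C\sqrt\theta).$$

### C.1 A Potential Function

If the latest task on worker $k$ started at time $u$ and has duration $X$, put $r_k(t)=(u+X\wedge M-t)_+$. Before the first task, put $r_k=0$. Define the *lag*
$$Q_k(t)=t+r_k(t)-\sum_a\mu_an_k^a(t).$$
It jumps by $X\wedge M-\mu_a$ when a task of type $a$ starts on worker $k$, and is nondecreasing between these jumps.

For a set $G$ of consecutive workers, define
$$\Phi=\ln\sum_{k\in G}e^{\theta Q_k},\qquad p_k=e^{\theta Q_k-\Phi}.$$
When a task starts on $k\in G$, let $p$ be the value of $p_k$ just before it. For small $\theta$, the potential changes by
$$\ln(1+p\chi_a)\ge p\chi_a-0.6\,p^2\chi_a^2 .$$
The schedule is online, so given the type, $\chi_a$ is independent of the past. The number of tasks started by time $t$ has finite mean. Hence the terms $p\chi_a$ have total expectation zero.

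By (1) and (2), every count is at least $N(t)-s$. Thus
$$\Phi(t)\le\ln|G|+\theta\big(t+M-\tilde\mu(N(t)-s)\big).$$
The potential starts at $\ln|G|$, so
$$\tilde\mu\,\mathbb EN(t)\le t+0.6\,\theta\,\mathbb E\sum p^2\big(\operatorname{Var}X^a+C\sqrt\theta\big)+M+\tilde\mu s, \tag{11}$$
where the sum is over tasks started in $G$ by time $t$.

We next replace this sum by a time integral. Consider the first $X\wedge1$ time units of a task on worker $k$. Compared with the values just before its start, every lag rises by at most $1+M$, and $Q_k$ falls by at most $\tilde\mu$. So $p_k\ge p/2$ during this interval when $\theta$ is small. Since $\mathbb E(X^a\wedge1)\ge c$,
$$\mathbb E\sum p^2\le C\,\mathbb E\int_0^{t+1}\sum_{k\in G}p_k^2\,du\le C\,\mathbb E\int_0^{t+1}\max_{k\in G}p_k\,du. \tag{12}$$

### C.2 A Group with Short Queues

For $G=\{i,\dots,j\}$, put $D_G=(n_i^F-n_j^F)+(n_j^B-n_i^B)$. By (1) and (2), any two lags in $G$ differ by at most $M+\mu_Ws+\tilde\mu D_G$. Therefore
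$$\max_{k\in G}p_k\le\frac1{|G|}\exp\big(\theta(M+\mu_Ws+\tilde\mu D_G)\big). \tag{13}$$

Fix an integer $1\le\gamma\le K$ and $\eta\in(0,1)$. There are at least $K/(2\gamma)$ disjoint groups of $\gamma$ consecutive workers, and their values $D_G$ always sum to at most $bK$. For each $t$, some group therefore satisfies
$$\mathbb E\int_0^{t+1}D_G\,du\le2b\gamma(t+1).$$
For this group, the expected fraction of time with $D_G>2b\gamma/\eta$ is at most $\eta$. Use $p_k\le1$ at those times and (13) at the others. Substituting into (10)–(12) and letting $t\to\infty$ gives
$$\frac\delta\theta\ge\frac{\sigma^2}{2\mu}-C\left(\sqrt\theta+\eta+\frac1\gamma\exp\Big(\theta\mu_Ws+\frac{C\theta b\gamma}\eta\Big)\right). \tag{14}$$

### C.3 Choosing the Parameters

**The sharp bound.** Fix $\eta$ and let $g\to\infty$. Take
$$\gamma=\Big\lceil\frac g{\ln g}\Big\rceil,\qquad \theta=\frac{(1-\eta)\ln g}{\nu s}.$$
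For large $g$ we have $\gamma\le K$. Since $s\ge bg$, we also have $\theta\to0$ and $\theta b\gamma=O(1)$. Moreover $\mu_W\to\nu$. So the last term in the parentheses of (14) is $g^{-\eta+o(1)}$, which tends to zero uniformly. Letting $\eta\to0$ proves the second assertion of the theorem.

**The uniform bound.** The sharp bound implies the first assertion when $g$ exceeds a constant. For the remaining cases it suffices to prove $\delta\ge c/(b+s)$.

Choose constants $\eta$ and $\gamma$ so that $C(\eta+3/\gamma)\le\sigma^2/(4\mu)$ in (14). Take $\theta=c_1/(b+s)$, where $c_1$ is a sufficiently small constant.

If $K\ge\gamma$, the exponential in (14) is at most $3$, and $\delta\ge\sigma^2\theta/(8\mu)$.

If $K<\gamma$, take $G=\{0,1\}$. Then $D_G\le b\gamma$ at all times, and (13) gives $p_k\le0.55$. Each of the two workers starts at most $N(t)+bK$ tasks of each type. Since $0.6\cdot2\cdot0.55^2=0.363$, inequalities (10) and (11) give
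$$(\mu+0.1\,\sigma^2\theta)\,\mathbb EN(t)\le t+O(1)$$
as $t\to\infty$. Again $\delta\ge c\theta$. ∎

## Appendix D. Deferred DSP with SGD: Proof of Proposition 1

Condition on the durations, so that all delays are deterministic. Let $\bar{\mathcal G}_i$ be the mean of the gradient $\mathcal G(u^i,v^i;\xi_i)$ given the earlier batches. Each block of $u^i$ and $v^i$ comes from some $x^j$ with $i-\Delta t\le j\le i$. The noise terms are orthogonal, so
$$\mathbb E\|u^i-x^i\|^2\le2\alpha^2\Delta t\Big(\varsigma^2+\sum_{j=(i-\Delta t)_+}^{i-1}\mathbb E\|\bar{\mathcal G}_j\|^2\Big),$$
and the same bound holds for $v^i$. The restriction on $\alpha$ then gives
$$\sum_{i<N}\mathbb E\|\bar{\mathcal G}_i-\nabla f(x^i)\|^2\le\frac14\sum_{i<N}\mathbb E\|\bar{\mathcal G}_i\|^2+L\alpha\varsigma^2N.$$
By smoothness,
$$\mathbb Ef(x^{i+1})\le\mathbb Ef(x^i)-\frac\alpha2\,\mathbb E\Big[\|\nabla f(x^i)\|^2+(1-L\alpha)\|\bar{\mathcal G}_i\|^2-\|\bar{\mathcal G}_i-\nabla f(x^i)\|^2\Big]+\frac{L\alpha^2\varsigma^2}2 .$$
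Sum over $i<N$ and use $1-L\alpha\ge3/4$. ∎
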